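# Ensemble Learning under Weak Supervision with Exact Performance Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial methods for weak supervision confine the unknown labels of a dataset to a polytope of feasible labelings. The diameter of this polytope bounds the excess risk of the model they learn. We ask what replaces the diameter when the learner may return $T$ models. The answer is the $(T+1)$-point diameter, the largest average distance among $T+1$ feasible labelings. For every hypothesis class and bounded loss, some $T$ models meet this bound on average. On every feasible set, the bound is optimal up to a rounding term, even if only the best of the $T$ models is scored. All these diameters are given, up to the same term, by linear programs, and we find a matching ensemble with $O(T/\varepsilon)$ calls to a cost-sensitive learning oracle. As $T$ grows, the guarantee tends to the largest Gini impurity of a feasible labeling. This yields a generalization bound for a single model whose leading term is optimal when labels are scarce.

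## 1. Introduction

Expressive classifiers need many labeled examples, and in many domains these are expensive. *Weak supervision* substitutes cheaper signals, such as heuristic rules or classifiers built for related tasks (Ratner et al., 2017). The final model usually belongs to a hypothesis class chosen by the user, and it may have to run without access to those signals.

The errors of weak sources are often correlated in unknown ways. The *adversarial* approach handles this by using only a few statistics of the sources (Balsubramani & Freund, 2015; Arachie & Huang, 2019). These statistics define a set $\mathcal Y$ of feasible labelings of the unlabeled data, and the learner prepares for all of them.

Mazzetto et al. (2021) gave this approach a generalization bound for multiclass tasks. For a loss in $[0,1]$, the model with the smallest worst-case empirical risk has excess risk at most $D_{\mathcal Y}$, plus sampling terms. Here $D_{\mathcal Y}$ is the largest average $\ell_1$ distance between two feasible labelings. They proposed it as a measure of the information in the sources, without a method to compute it or a lower bound.

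The diameter compares *two* labelings, and the learner returns *one* model. In this paper, we show that these numbers are linked. For a learner that returns $T$ models, the worst obstruction is a regular simplex of $T+1$ feasible labelings. This gives the exact value of every additional model, on every feasible set.

**Contributions.** Let $m$ be the number of unlabeled items and $r$ the number of constraints.

1. We prove that the optimal worst-case excess risk of $T$ models is the $(T+1)$-point diameter of $\mathcal Y$, up to $O(T(r+T)/m)$. The value is the same for the average model and for the best model in hindsight. No convexity is assumed (§4).

2. We compute each of these diameters, up to the same term, by a linear program. In particular, $D_{\mathcal Y}$ is NP-hard to compute exactly, but it is within $O(r/m)$ of four times the minimax risk of classification with abstention at cost $1/2$ (§4).

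3. We give an exchange algorithm that meets the value of the linear program within $\varepsilon$, using at most $4T/\varepsilon+1$ oracle calls (§4.1).

4. We show that minimizing worst-case risk can incur excess risk arbitrarily close to $D_{\mathcal Y}/2$ even for convex models. For those models, a subgradient method attains the limiting value $G$, the largest feasible Gini impurity (§4.2).

5. Using a small validation set, we replace $D_{\mathcal Y}$ by $G$ in the generalization bound for a single model from any class. We prove a matching lower bound for learners that also see labeled examples (§4.3).

Up to rounding, $G$ is between two and four times smaller than $D_{\mathcal Y}$. The first factor of two is routine. The rest requires a different learning rule, and no further factor is possible.

## 2. Related Work

The closest work is Theorem 8 of Mazzetto et al. (2021). We know of no later improvement of its diameter term for general classes and losses. Balsubramani & Freund (2015) solve the binary game in which predictions are unrestricted. An & Dasgupta (2024) analyze the unrestricted multiclass game under log loss, and Álvarez et al. (2025) derive confidence intervals from the feasible set. Mazzetto et al. (2022) give tight bounds for unrestricted maps from attributes to classes. Wang & Chau (2026) use total variation diameters when each item has its own set of label distributions. Our learner must choose from a prescribed class and compete with its best member, under constraints that couple the items.

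Preparing several solutions against an uncertainty set is studied in robust optimization (Buchheim & Kurtz, 2017; Kurtz, 2024), as is randomized minimax regret (Mastin et al., 2015). That literature concerns algorithms and approximation guarantees for a given instance. We determine the worst case over all learning problems from the uncertainty set alone. In a similar spirit, Bousquet et al. (2019) find the exact cost of having to output one member of a class in density estimation.

The $N$-point diameters come from potential theory (Fekete, 1923), where their limit is called the transfinite diameter. Farkas & Nagy (2008) present the classical comparisons with Chebyshev constants and energy for general kernels. Our Lemma 3 adapts that extremal argument, using the optimal risk as an external field in the sense of Saff & Totik (1997). Lemma 4 uses the column counting of Plotkin (1960) and systematic sampling (Madow, 1949). Our rounding step is the standard finite form of purification (Dvoretzky et al., 1951).

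## 3. Preliminaries

All proofs appear in Appendix A. There are $k\ge2$ classes and $m$ unlabeled items $x_1,\dots,x_m$, which we take to be distinct in the lower bounds. Let $\Delta$ be the probability simplex in $\mathbb R^k$. A *labeling* is a matrix $Y=[y_1,\dots,y_m]\in\Delta^m$. A column is *hard* if it is a vertex $e_c$ of $\Delta$, and a labeling is hard if all its columns are. We write

$$\langle Y,Z\rangle\doteq\frac1m\sum_{j=1}^m y_j^\top z_j,\qquad d(Y,Z)\doteq\frac1{2m}\sum_{j=1}^m\|y_j-z_j\|_1 .$$

The weak sources supply matrices $A_1,\dots,A_r\in[0,1]^{k\times m}$, with $r\ge1$, and a product $Q$ of $r$ closed intervals. Let $A(Y)\doteq(\langle A_i,Y\rangle)_{i\le r}$. The *feasible set* is

$$\mathcal Y\doteq\{Y\in\Delta^m: A(Y)\in Q\},$$

and we assume it is nonempty. This form covers both the risk constraints and the generalized constraints of Mazzetto et al. (2021).

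A *learning problem* is a class $\mathcal H$ of models, with any prediction space, together with a loss $\ell$ taking values in $[0,1]$. For losses in $[0,B]$, all bounds scale by $B$. Let $L_h$ be the matrix with entries $\ell(h(x_j),c)$. We assume that $\{L_h:h\in\mathcal H\}$ is closed, so that minima exist. The empirical risk, the optimal risk and the excess risk are

$$\hat R(h,Y)\doteq\langle L_h,Y\rangle,\quad \operatorname{opt}(Y)\doteq\min_{h\in\mathcal H}\hat R(h,Y),\quad \mathcal E(h,Y)\doteq\hat R(h,Y)-\operatorname{opt}(Y).$$

For $y,z\in\Delta$ we have $\frac12\|y-z\|_1=\sum_c(y_c-z_c)_+=1-\sum_c\min(y_c,z_c)$. Therefore

$$\hat R(h,Y)-\hat R(h,Z)\le d(Y,Z)\le1-\langle Y,Z\rangle. \tag{1}$$

The second inequality is tight on each column where $Y$ or $Z$ is hard.

**Definition 1** (Price of Weak Supervision)**.** For $T\ge1$, let

$$\operatorname{avg}_T(\mathcal Y)\doteq\sup_{(\mathcal H,\ell)}\ \inf_{h_1,\dots,h_T\in\mathcal H}\ \max_{Y\in\mathcal Y}\ \frac1T\sum_{t=1}^T\mathcal E(h_t,Y).$$

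Define $\operatorname{best}_T(\mathcal Y)$ in the same way, with $\min_t\mathcal E(h_t,Y)$ in place of the average.

The first price applies to an ensemble that predicts with a uniformly random member. The second applies to a shortlist from which the best model is chosen after the labels are revealed. Any weighting or selection of $T$ models pays at least the second price.

**Definition 2** ($N$-Point Diameter)**.** For $N\ge2$, let

$$d_N\doteq\max_{Y_1,\dots,Y_N\in\mathcal Y}\binom N2^{-1}\sum_{s<t}d(Y_s,Y_t).$$

The diameter of Mazzetto et al. (2021) is $D_{\mathcal Y}=2d_2$.

## 4. Learning an Ensemble

Throughout, $N=T+1$. To build an ensemble, we select $N$ feasible labelings that are far apart and that the class fits well. We then discard one of them and train a model on each of the others.

**Lemma 3** (Ensembles from Distant Labelings)**.** For every learning problem, there are $h_1,\dots,h_T\in\mathcal H$ such that

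$$\frac1T\sum_{t=1}^T\mathcal E(h_t,Y)\le d_{T+1}\qquad\text{for all }Y\in\mathcal Y .$$

Computing $d_N$ means maximizing a convex function over a polytope. We relax it to a concave problem in the mean of the $N$ labelings. Define

$$\phi(u)\doteq\max_{i\in\{0,\dots,N-1\}}\{2iu-i(i+1)\},\qquad \gamma_N(p)\doteq1-\frac{\sum_{c=1}^k\phi(Np_c)}{N(N-1)} .$$

On $[0,N]$, the convex function $\phi$ interpolates $u(u-1)$ linearly between integers. Hence $\gamma_N$ is concave and piecewise linear, and

$$\Gamma_N\doteq\max_{Y\in\mathcal Y}\frac1m\sum_{j=1}^m\gamma_N(y_j) \tag{2}$$

is a linear program with $O(mk)$ variables and $O(mkN+r)$ constraints.

**Lemma 4** (Largest Disagreement)**.**

1. Any labelings $Y_1,\dots,Y_N$ with mean $\bar Y$, feasible or not, satisfy $\binom N2^{-1}\sum_{s<t}d(Y_s,Y_t)\le\frac1m\sum_j\gamma_N(\bar y_j)$.
2. For each $p\in\Delta$, there are random classes $c_1,\dots,c_N$, each with law $p$, such that $\Pr(c_s\ne c_t)=\gamma_N(p)$ for all $s\ne t$.
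3. For each $p\in\Delta$, we have $1-\|p\|_2^2\le\gamma_N(p)\le\frac N{N-1}(1-\|p\|_2^2)$.

For a lower bound, a large average distance is not enough. Every pair must be far apart, and the labelings must be nearly hard, so that each one favors its own classifier. Both properties can be arranged when there are few constraints.

**Lemma 5** (Equidistant Labelings)**.** Let $q\doteq Nr+\binom N2$ and $\tau\doteq\sqrt{\ln(2Nr+N^2)/(2m)}$.

1. There are $Y_1,\dots,Y_N\in\mathcal Y$ and a set $J$ of at most $q$ items with the following property. Outside $J$, all the labelings are hard, and every two of them differ on at least $m\Gamma_N-q$ items.
2. There are $N$ hard labelings, at pairwise distance at least $\Gamma_N-\tau$, that violate each constraint by at most $\tau$.

**Theorem 6** (Price of $T$ Models)**.** For every feasible set and every $T\ge1$,

$$\Gamma_{T+1}-\frac{(T+1)(r+T/2)}{m}\ \le\ \operatorname{best}_T(\mathcal Y)\ \le\ \operatorname{avg}_T(\mathcal Y)\ \le\ d_{T+1}\ \le\ \Gamma_{T+1}.$$

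The lower bound holds for the zero-one loss and a class of $T+1$ classifiers. If the intervals are widened by $\tau$ on each side, a lower bound of $\Gamma_{T+1}-\tau$ holds against hard labelings alone.

Thus, in the worst case, choosing the best of $T$ models in hindsight is no better than choosing one at random. The last statement of the theorem remains informative whenever $\ln(rT)=o(m)$.

Both ends of the sequence have a direct meaning. For the first, let $V$ be the minimax empirical risk over $\mathcal Y$ of an unrestricted randomized predictor that pays $1$ for an error and $1/2$ for abstaining (Chow, 1970). For the second, let $P$ minimize $\langle Y,Y\rangle$ over $\mathcal Y$, and define

$$G\doteq1-\langle P,P\rangle=\max_{Y\in\mathcal Y}\frac1m\sum_{j=1}^m\big(1-\|y_j\|_2^2\big).$$

This is the largest feasible Gini impurity, which is also the minimax Brier risk (Grünwald & Dawid, 2004). The optimality condition for $P$ is

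$$\langle P,Y\rangle\ge\langle P,P\rangle\qquad\text{for all }Y\in\mathcal Y. \tag{3}$$

**Corollary 7** (The Two Extremes)**.**

1. We have $4V-(4r+2)/m\le D_{\mathcal Y}\le4V$. Computing $D_{\mathcal Y}$ exactly is NP-hard, even for $k=2$ and $r=1$.
2. For every $T$, we have $G-r/m\le d_{T+1}$ and $G\le\Gamma_{T+1}\le(1+1/T)G$.

For two classes, abstaining costs the same as guessing. In that case $D_{\mathcal Y}$ is, up to rounding, four times the minimax error in the game of Balsubramani & Freund (2015) played on $\mathcal Y$.

### 4.1. Computing the Ensemble

Lemma 3 optimizes over $N$ labelings and models jointly. We now obtain the guarantee $\Gamma_{T+1}$ while training one model at a time. Our *oracle* receives offsets $\beta\in\mathbb R^{k\times m}$ and returns an $h\in\mathcal H$ that minimizes

$$\sum_{j=1}^m g_j(h(x_j)),\qquad g_j(b)\doteq\min_c\{\ell(b,c)+\beta_{j,c}\}.$$

When the models output classes, this is ordinary weighted empirical risk minimization with the zero-one loss. It suffices to give each example $(x_j,b)$ the weight $\max_{b'}g_j(b')-g_j(b)$.

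The feasible set enters the algorithm only through a dual solution of (2).

**Lemma 8** (Dual Certificate)**.** A linear program of polynomial size yields a matrix $S\in\mathbb R^{k\times m}$ such that:

1. $\gamma_N(p)\le s_j^\top p$ for every $j$ and every $p\in\Delta$;
2. $\langle S,Y\rangle\le\Gamma_N$ for every $Y\in\mathcal Y$;
3. entries in the same column of $S$ differ by at most $2$.

A *candidate* $z=(h,Z)$ is a model paired with a hard labeling, which need not be feasible. For a multiset $\mathcal C$ of $T$ candidates, the *violation* of $z$ is

$$v(\mathcal C,z)\doteq\frac1T\sum_{(h',Z')\in\mathcal C}\big[\hat R(h',Z')+d(Z',Z)\big]-\hat R(h,Z)-\langle S,Z\rangle .$$

Let $\bar Z$ be the mean labeling in $\mathcal C$. As a function of $z$, the violation is a constant minus $\langle L_h+S+\bar Z,Z\rangle$. To maximize it, we call the oracle with $\beta=S+\bar Z$ and let $Z$ select a minimizing class for each item.

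---

**Algorithm 1** Exchange Algorithm

**Input:** Ensemble size $T$, accuracy $\varepsilon>0$, matrix $S$ from Lemma 8
**Output:** Models $h_1,\dots,h_T$ (see Theorem 9)

1. $\mathcal C\leftarrow T$ copies of an arbitrary candidate
2. $z\leftarrow\arg\max_z v(\mathcal C,z)$
3. **if** $v(\mathcal C,z)\le\varepsilon$ **then return** the models in $\mathcal C$
4. $\mathcal U\leftarrow\mathcal C+z$
5. $z'\leftarrow\arg\min_{z'\in\mathcal U}v(\mathcal U-z',z')$
6. $\mathcal C\leftarrow\mathcal U-z'$, and go to step 2

---

**Theorem 9** (Exchange Algorithm Guarantees)**.** Algorithm 1 stops after at most $4T/\varepsilon+1$ oracle calls. Its output satisfies

$$\frac1T\sum_{t=1}^T\mathcal E(h_t,Y)\le\Gamma_{T+1}+\varepsilon\qquad\text{for all }Y\in\mathcal Y .$$

The number of calls does not depend on the number of items, classes or sources.

### 4.2. Application to Convex Models

Mazzetto et al. (2021) train convex combinations of the sources and multinomial logistic regression. Both losses are convex in the parameters, so averaging the parameters of an ensemble gives a single model that is at least as good. The price $G$ is therefore attainable with one model. Minimizing worst-case risk does not attain it for convex models in general.

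**Proposition 10** (Price of Minimizing Worst-Case Risk)**.** If $\hat h$ minimizes $\max_{Y\in\mathcal Y}\hat R(h,Y)$, then $\max_{Y\in\mathcal Y}\mathcal E(\hat h,Y)\le d_2$. For every feasible set and every $\varepsilon\in(0,d_2)$, there is a class $\{h_\theta:\theta\in[0,1]\}$, with loss affine in $\theta$, on which this maximum is at least $d_2-\varepsilon$.

For convex models, we can attain $G$ without the oracle. Let $\Theta$ be compact and convex, with Euclidean diameter $\rho$. Suppose that each $\ell(h_\theta(x_j),c)$ is convex in $\theta$, with subgradients of norm at most $K$. Start from any $\theta_1\in\Theta$, and at step $t$ form the labeling $W_t$ with columns

$$w_{t,j}\doteq\Pi_\Delta\big((L_{h_{\theta_t}})_j+2p_j\big).$$

Here $p_j$ is the $j$-th column of $P$, and $\Pi_\Delta$ is Euclidean projection, also known as sparsemax (Martins & Astudillo, 2016). Then take a projected subgradient step on $\theta\mapsto\hat R(h_\theta,W_t)$.

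**Theorem 11** (Relabeled Subgradient Method)**.** With step size $\rho/(K\sqrt M)$, the average $\bar\theta$ of the first $M$ iterates satisfies

$$\mathcal E(h_{\bar\theta},Y)\le G+\rho K/\sqrt M\qquad\text{for all }Y\in\mathcal Y .$$

This method solves one quadratic program, to find $P$. The method of Mazzetto et al. (2021) solves a linear program at every step.

### 4.3. Statistical Learning Guarantees

Suppose that the items and their hidden labels $Y^*$ are an i.i.d. sample. Let $R(h)$ be the true risk and $R^*\doteq\inf_{h\in\mathcal H}R(h)$. Let $\hat{\mathfrak R}_m$ be the empirical Rademacher average of the loss class on this sample. Lemmas 1 and 9 of Mazzetto et al. (2021) construct intervals for which $Y^*\in\mathcal Y$ with high probability.

**Theorem 12** (Ensemble Risk Bounds)**.** Let $h_1,\dots,h_T$ be the output of Algorithm 1. Let $\hat h$ be the member with the least empirical risk on $m_V$ fresh labeled examples, and let $\xi\doteq2\hat{\mathfrak R}_m+3\sqrt{\ln(4/\delta)/(2m)}$. With probability at least $1-2\delta-\Pr(Y^*\notin\mathcal Y)$,

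$$\frac1T\sum_{t=1}^TR(h_t)\le R^*+\Gamma_{T+1}+\varepsilon+2\xi$$

and

$$R(\hat h)\le R^*+\Big(1+\frac1T\Big)G+\varepsilon+2\xi+\sqrt{\frac{2\ln(2T/\delta)}{m_V}} .$$

Taking $T=1/\varepsilon=\lceil\sqrt{m_V}\rceil$ replaces $D_{\mathcal Y}$ by $G+O\big(\sqrt{\ln(2m_V/\delta)/m_V}\big)$. The required number of labels does not depend on $\mathcal H$.

The lower bound in Theorem 6 concerns models chosen from knowledge of $\mathcal Y$ and the learning problem alone. The next result also allows arbitrary use of labeled data. For a labeling $Y$, let $\mathcal D_Y$ be the distribution that draws a uniform item $x_j$ and then a class from $y_j$. Under $\mathcal D_Y$, the true excess risk of $h$ is $\mathcal E(h,Y)$.

**Theorem 13** (Lower Bound with Labeled Data)**.** For every feasible set and every $m_L\ge1$, there is a finite class $\mathcal H$ with the following property under the zero-one loss. Consider any randomized learner that knows the items, $\mathcal Y$ and $\mathcal H$, receives $m_L$ examples from $\mathcal D_Y$, and returns $\hat h\in\mathcal H$. Then, for some $Y\in\mathcal Y$,

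$$\mathbb E\,\mathcal E(\hat h,Y)\ge G-6\sqrt{r\,m_L/m}.$$

Hence $G$ is the optimal leading term whenever $r\,m_L\ll m$.

## 5. A Worked Example

Consider one source that outputs a class and has error rate at most $\eta\le1-1/k$. Rename the classes on each item so that the source always predicts class $1$. By concavity and symmetry, (2) has an optimum whose columns all equal $(1-\eta',\frac{\eta'}{k-1},\dots,\frac{\eta'}{k-1})$ for some $\eta'\le\eta$. The objective is concave in $\eta'$ and largest at the uniform vector, so we can take $\eta'=\eta$. This gives

$$\Gamma_N=1-\frac{\phi(N(1-\eta))+(k-1)\,\phi\big(\frac{N\eta}{k-1}\big)}{N(N-1)},\qquad G=2\eta-\frac{k}{k-1}\eta^2 .$$

The second expression also appears in the nearest neighbor bound of Cover & Hart (1967).

*Table 1. The earlier bound $D_{\mathcal Y}$ and the exact price of $T$ models, in the limit $m\to\infty$.*

| $k$ | $\eta$ | $D_{\mathcal Y}$ | $T=1$ | $T=2$ | $T=4$ | $T=9$ | $T\to\infty$ |
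|---|---|---|---|---|---|---|---|
| 2 | 0.25 | 1.0 | 0.500 | 0.500 | 0.450 | 0.411 | 0.375 |
| 2 | 0.40 | 1.6 | 0.800 | 0.667 | 0.600 | 0.533 | 0.480 |
| 5 | 0.25 | 1.0 | 0.500 | 0.500 | 0.475 | 0.456 | 0.422 |
| 5 | 0.50 | 2.0 | 1.000 | 0.833 | 0.800 | 0.756 | 0.688 |

The earlier bound is vacuous in every row of Table 1. In the last row, one model has no nontrivial guarantee, while two models do.

The formula also shows a threshold. For $\eta\le1/2$, we have $\Gamma_{T+1}=\Gamma_2=2\eta$ exactly when $(T+1)\eta\le1$. Additional models therefore bring no worst-case gain until their number exceeds $1/\eta-1$.

## 6. Conclusion

The diameter of the feasible set is the first term of a sequence that gives the price of weak supervision for each ensemble size. Up to rounding, every term is the value of a linear program and is attained by an oracle-efficient algorithm. The limit is the optimal leading term of the generalization bound when labels are scarce.

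Our lower bounds take the worst case over hypothesis classes, and particular classes may allow better guarantees. They cover selection and randomization within the class. They do not cover majority votes, which can leave the class, and the exact price of a vote of $T$ models remains open. We have not evaluated the algorithms empirically.

## A. Deferred Proofs

We use the following standard fact three times.

**Lemma 14** (Sparse Rounding)**.** Let $\mu$ be a point in a finite product of simplices, and let $\Lambda$ be a linear map into $\mathbb R^q$. Then $\mu$ is a finite convex combination of points $\nu$ of the product such that $\Lambda\nu=\Lambda\mu$ and all but at most $q$ components of $\nu$ are vertices.

**Proof.** Write $\mu$ as a convex combination of vertices of the polytope $\{\nu:\Lambda\nu=\Lambda\mu\}$. Suppose that one of them has $q+1$ components that are not vertices of their simplices. Each such component can move both ways along some nonzero direction within its simplex. These $q+1$ directions are linearly independent, so a nonzero combination of them lies in the kernel of $\Lambda$. The point can move both ways along this combination inside the polytope, so it is not a vertex, a contradiction. ∎

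**Proof of Lemma 3.** By (1), the function $\operatorname{opt}$ is continuous. Choose $Y_1,\dots,Y_N\in\mathcal Y$ to maximize

$$F\doteq\frac1T\sum_{s<t}d(Y_s,Y_t)-\sum_{t=1}^N\operatorname{opt}(Y_t),$$

and let $h_s$ attain $\operatorname{opt}(Y_s)$. Define

$$u_t\doteq\frac1T\sum_{s\ne t}\big[\operatorname{opt}(Y_s)+d(Y_s,Y_t)\big]-\operatorname{opt}(Y_t).$$

The optimal risks cancel in the sum over $t$, so

$$\sum_{t=1}^Nu_t=\frac2T\sum_{s<t}d(Y_s,Y_t)\le Nd_N .$$

Fix $t$ with $u_t\le d_N$, and keep the $T$ models $h_s$ with $s\ne t$. For every $Y\in\mathcal Y$,

$$\frac1T\sum_{s\ne t}\mathcal E(h_s,Y)\le\frac1T\sum_{s\ne t}\big[\operatorname{opt}(Y_s)+d(Y_s,Y)\big]-\operatorname{opt}(Y)\le u_t .$$

The first inequality is (1). The second holds because replacing $Y_t$ by $Y$ cannot increase $F$. ∎

**Proof of Lemma 4.** Let $c_1,\dots,c_N$ be random classes whose laws average to $p$. Let $n_c$ count the occurrences of class $c$, so that $\mathbb En_c=Np_c$. Since $\phi(n)=n(n-1)$ for integers $0\le n\le N$, Jensen's inequality gives

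$$\binom N2^{-1}\sum_{s<t}\Pr(c_s\ne c_t)=1-\frac{\sum_c\mathbb E\,\phi(n_c)}{N(N-1)}\le\gamma_N(p). \tag{4}$$

For part 1, fix an item $j$ and draw each $c_t$ independently from the $j$-th column of $Y_t$. Half the $\ell_1$ distance between two of these columns is at most $\Pr(c_s\ne c_t)$. Apply (4) and average over $j$.

For part 2, split $[0,N)$ into consecutive half-open intervals of lengths $Np_1,\dots,Np_k$. Draw $U$ uniformly from $[0,1)$. Give each of the points $U,U+1,\dots,U+N-1$ the class of its interval, and list these classes in uniformly random order. The list is exchangeable, $\mathbb En_c=Np_c$, and $n_c\in\{\lfloor Np_c\rfloor,\lceil Np_c\rceil\}$. The function $\phi$ is affine between these two integers, so (4) is an equality. By exchangeability, each $c_t$ has law $p$ and all pairs disagree with the same probability.

For part 3, the lower bound is (4) for independent draws from $p$. The upper bound follows from $\phi(u)\ge u(u-1)$ on $[0,N]$. ∎

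**Proof of Lemma 5.** Let $\bar Y$ attain (2). Let $\mu_j$ be the law on $\{1,\dots,k\}^N$ that part 2 of Lemma 4 gives for $\bar y_j$. For any family $\nu=(\nu_j)_{j\le m}$ of laws on this set, let $Y_t(\nu)$ be the labeling formed by their $t$-th marginals. Consider the $q$ linear functions of $\nu$ given by

$$A(Y_t(\nu))\quad(t\le N),\qquad\frac1m\sum_{j=1}^m\nu_j(c_s\ne c_t)\quad(s<t).$$

At $\mu$, their values are $A(\bar Y)$ and $\Gamma_N$, respectively. Lemma 14 gives a family $\nu$ with the same values whose components are point masses outside a set $J$ of size at most $q$. Each $Y_t(\nu)$ is feasible and is hard outside $J$. The items of $J$ contribute at most $q$ to each sum $\sum_j\nu_j(c_s\ne c_t)=m\Gamma_N$. This proves part 1.

For part 2, draw a tuple from $\mu_j$ independently for each item, which defines $N$ hard labelings. Each of the $q$ functions above becomes an average of $m$ independent variables in $[0,1]$, with mean equal to its value at $\mu$. By Hoeffding's inequality and a union bound, the probability that some requirement fails is at most $\big(2Nr+\binom N2\big)e^{-2m\tau^2}<1$. ∎

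**Proof of Theorem 6.** The second inequality holds because a minimum is at most an average, and the third is Lemma 3. The fourth follows from part 1 of Lemma 4, since $\mathcal Y$ is convex.

For the first, note that $q=(T+1)(r+T/2)$, and take the labelings from part 1 of Lemma 5. Let $h_t$ predict the class given by $Y_t$ outside $J$, and class $1$ on $J$. Let $\mathcal H=\{h_1,\dots,h_N\}$, with the zero-one loss. All these classifiers agree on $J$, and $h_t$ makes no error against $Y_t$ outside $J$. Hence, for $s\ne t$,

$$\mathcal E(h_s,Y_t)\ge\hat R(h_s,Y_t)-\hat R(h_t,Y_t)\ge\Gamma_N-q/m .$$

Any choice of $T$ models omits some index $t$. Against $Y_t$, every chosen model then has at least this excess risk. The last claim follows in the same way from part 2 of Lemma 5, with $J$ empty. ∎

**Proof of Corollary 7.** For $N=2$ we have $\phi(u)=\max(0,2u-2)$. Thus

$$\gamma_2(p)=1-\sum_c(2p_c-1)_+=2\min\{1/2,\ 1-\max_cp_c\}.$$

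The minimum on the right is the least expected cost of predicting or abstaining when the class has law $p$. The minimax theorem therefore gives $V=\Gamma_2/2$. The bounds on $D_{\mathcal Y}=2d_2$ follow from Theorem 6 with $T=1$.

For hardness, we use a reduction of a kind that is standard for norm maximization (cf. Bodlaender et al., 1990). Given positive integers $a_1,\dots,a_m$, take $k=2$ and the single constraint $\sum_ja_jy_{j,1}=\frac12\sum_ja_j$, suitably rescaled. Two labelings are at distance $1$ exactly when they are hard and complementary. So $d_2=1$ exactly when the integers form a yes-instance of Partition.

The bounds on $\Gamma_{T+1}$ follow from part 3 of Lemma 4. By Lemma 14, $P$ is the mean of a random feasible labeling with at most $r$ columns that are not hard. Draw $N$ independent copies. By the equality case of (1), for $s\neq t$,

$$\mathbb E\,d(Y_s,Y_t)\ge1-\mathbb E\langle Y_s,Y_t\rangle-r/m=G-r/m .$$

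Hence $d_N\ge G-r/m$. ∎

**Proof of Lemma 8.** Let $\alpha$ specify, for each pair $(j,c)$, the law of a random index $I_{j,c}\in\{0,\dots,T\}$. Define $S(\alpha)$ by

$$s_{j,c}\doteq1-\frac2T\,\mathbb EI_{j,c}+\frac1{NT}\sum_{c'}\mathbb E\big[I_{j,c'}(I_{j,c'}+1)\big].$$

Property 3 holds for every $\alpha$. For $p\in\Delta$,

$$s_j^\top p=1-\frac1{NT}\sum_c\mathbb E\big[2I_{j,c}Np_c-I_{j,c}(I_{j,c}+1)\big]\ge\gamma_N(p),$$

which is property 1. Equality holds when each index attains the maximum that defines $\phi(Np_c)$. Therefore $\Gamma_N=\max_{Y\in\mathcal Y}\min_\alpha\langle S(\alpha),Y\rangle$.

This payoff is affine in each argument, and both arguments range over polytopes with explicit descriptions of polynomial size. By linear programming duality, a linear program finds $\alpha$ with $\max_{Y\in\mathcal Y}\langle S(\alpha),Y\rangle=\Gamma_N$. This is property 2. ∎

**Proof of Theorem 9.** Suppose that the algorithm stops with models $h_1,\dots,h_T$. By (1), for every $h\in\mathcal H$ and every hard labeling $Z$,

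$$\frac1T\sum_{t=1}^T\hat R(h_t,Z)-\hat R(h,Z)-\langle S,Z\rangle\le v(\mathcal C,(h,Z))\le\varepsilon .$$

The left side is linear in $Z$, and every labeling is a convex combination of hard ones. So the left side is at most $\varepsilon$ at every $Y\in\mathcal Y$. Taking $h$ optimal for $Y$ and using $\langle S,Y\rangle\le\Gamma_N$ proves the guarantee.

We now bound the number of exchanges. Let $\mathcal U$ consist of candidates $z_t=(h_t,Z_t)$ for $t\le N$, with mean labeling $\bar Z$. The risk terms cancel in the following sum, which gives

$$\frac1N\sum_{t=1}^Nv(\mathcal U-z_t,z_t)=\binom N2^{-1}\sum_{s<t}d(Z_s,Z_t)-\langle S,\bar Z\rangle\le0 .$$

The inequality uses part 1 of Lemma 4 and property 1 of Lemma 8. Thus the candidate $z'$ removed in step 6 satisfies $v(\mathcal U-z',z')\le0$.

For any multiset $\mathcal B$ of candidates, define the potential

$$\Phi(\mathcal B)\doteq\sum_{\text{unordered pairs in }\mathcal B}d(Z,Z')-\sum_{(h,Z)\in\mathcal B}\big[N\hat R(h,Z)+T\langle S,Z\rangle\big].$$

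For each $t$, expanding the definition of $v$ and using $N=T+1$ gives

$$T\,v(\mathcal U-z_t,z_t)=\Phi(\mathcal U)-\Phi(\mathcal U-z_t)+\sum_{s=1}^N\hat R(h_s,Z_s).$$

Apply this identity to the added candidate $z$ and to the removed candidate $z'$, and subtract. Since $\mathcal U-z=\mathcal C$,

$$\Phi(\mathcal U-z')-\Phi(\mathcal C)=T\big[v(\mathcal C,z)-v(\mathcal U-z',z')\big]>T\varepsilon .$$

By property 3 of Lemma 8, the values of $\Phi$ on multisets of size $T$ lie in an interval of length at most $\binom T2+TN+2T^2\le4T^2$. So there are at most $4T/\varepsilon$ exchanges, followed by one final oracle call. ∎

**Proof of Proposition 10.** Fix $Y\in\mathcal Y$, and let $h$ attain $\operatorname{opt}(Y)$. By (1),

$$\hat R(\hat h,Y)\le\max_{Z\in\mathcal Y}\hat R(\hat h,Z)\le\max_{Z\in\mathcal Y}\hat R(h,Z)\le\operatorname{opt}(Y)+d_2 .$$

For the second claim, let $Y_1,Y_2\in\mathcal Y$ be at distance $d_2$. Let $L$ be the zero-one matrix that marks the entries where $Y_2$ exceeds $Y_1$, and let $u\doteq\langle L,Y_2\rangle$. Then $\langle L,Y_1\rangle=u-d_2\geq0$. By (1), every $Y\in\mathcal Y$ has $\langle L,Y\rangle\le\langle L,Y_1\rangle+d_2=u$.

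Let predictions be vectors $a\in[0,1]^k$, with $\ell(a,c)=a_c$. Give $h_\theta$ the loss matrix $\theta L+(1-\theta)(u-\varepsilon)\mathbf 1$, where $\mathbf 1$ is the all-ones matrix. Its worst-case risk is $u-\varepsilon+\theta\varepsilon$, so $\hat h=h_0$. Finally,

$$\mathcal E(h_0,Y_1)\ge(u-\varepsilon)-(u-d_2)=d_2-\varepsilon .\qquad∎$$

**Proof of Theorem 11.** We start with one item. Let $a,b\in[0,1]^k$, $p\in\Delta$ and $w=\Pi_\Delta(a+2p)$. For every class $c$, the optimality condition $(a+2p-w)^\top(e_c-w)\le0$ reads

$$a_c-w^\top a\le w_c-\|w\|_2^2-2p_c+2p^\top w .$$

We also have $w^\top b-b_c=\sum_{c'\ne c}w_{c'}(b_{c'}-b_c)\le1-w_c$. Adding the two inequalities and using $2p^\top w-\|w\|_2^2\le\|p\|_2^2$ gives

$$a_c-b_c\le w^\top(a-b)+1-2p_c+\|p\|_2^2 . \tag{5}$$

Fix $Y\in\mathcal Y$ and $\theta\in\Theta$. Apply (5) to the $j$-th columns of $L_{h_{\theta_t}}$, $L_{h_\theta}$ and $P$. Average over $c\sim y_j$ and then over $j$. By (3), $1-2\langle P,Y\rangle+\langle P,P\rangle\le G$, so

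$$\hat R(h_{\theta_t},Y)-\hat R(h_\theta,Y)\le\hat R(h_{\theta_t},W_t)-\hat R(h_\theta,W_t)+G\le\zeta_t^\top(\theta_t-\theta)+G,$$

where $\zeta_t$ is the subgradient used at step $t$.

The rest is the analysis of Zinkevich (2003). For step size $\kappa$, nonexpansiveness of the projection gives

$$2\kappa\,\zeta_t^\top(\theta_t-\theta)\le\|\theta_t-\theta\|_2^2-\|\theta_{t+1}-\theta\|_2^2+\kappa^2K^2 .$$

With $\kappa=\rho/(K\sqrt M)$, summing over $t$ yields $\frac1M\sum_t\zeta_t^\top(\theta_t-\theta)\le\rho K/\sqrt M$. By convexity, $\hat R(h_{\bar\theta},Y)\le\frac1M\sum_t\hat R(h_{\theta_t},Y)$, and the claim follows. ∎

**Proof of Theorem 12.** We use Theorem 3.3 of Mohri et al. (2018). For a family of functions into $[0,1]$, with probability at least $1-\delta'$, every true mean exceeds its empirical mean by at most $2\hat{\mathfrak R}_m+3\sqrt{\ln(2/\delta')/(2m)}$.

Apply this with $\delta'=\delta/2$ to the losses and to one minus the losses, which have the same Rademacher average. With probability at least $1-\delta$, we obtain $|R(h)-\hat R(h,Y^*)|\le\xi$ for all $h$. If also $Y^*\in\mathcal Y$, Theorem 9 gives the first bound.

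The validation examples are independent of the ensemble. By Hoeffding's inequality, with probability at least $1-\delta$, all $T$ validation risks are within $\sqrt{\ln(2T/\delta)/(2m_V)}$ of the true risks. Then $R(\hat h)$ exceeds $\min_tR(h_t)$ by at most twice this amount. The first bound and Corollary 7 give the second. ∎

**Proof of Theorem 13.** Let $u\doteq r\,m_L/m$. We may assume $u\le1$, since otherwise the bound is negative. Split the items into $n=\lceil m/b\rceil$ blocks of size at most $b\doteq\lceil\sqrt{2rm/m_L}\rceil$.

In each block, apply Lemma 14 to the restriction of $P$, preserving that block's contribution to $A$. Draw a point from each resulting convex combination, independently across blocks. This gives a finitely supported random labeling $Y$ with $\mathbb EY=P$. Every outcome has $A(Y)=A(P)$, so it is feasible, and it has at most $nr$ columns that are not hard.

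By (3), $\langle P,Y\rangle\ge\langle P,P\rangle$ for every outcome. The two sides have the same mean, so equality holds on the whole support.

For each $Y'$ in the support, let $h_{Y'}$ follow $Y'$ on its hard columns and predict class $1$ elsewhere. Let $\mathcal H$ be the set of these classifiers. Then

$$\operatorname{opt}(Y')\le\frac{nr}m,\qquad\hat R(h_{Y'},P)\ge1-\langle Y',P\rangle-\frac{nr}m=G-\frac{nr}m . \tag{6}$$

Now draw $Y$, and give the learner $m_L$ examples from $\mathcal D_Y$. Condition on these examples and on the learner's randomness. Every block that contains no sampled item keeps its prior law. So the conditional mean $\tilde Y$ of $Y$ agrees with $P$ outside at most $m_L$ blocks, and $d(\tilde Y,P)\le m_Lb/m$.

The conditional expected risk of $\hat h$ is $\hat R(\hat h,\tilde Y)$. By (1) and (6),

$$\mathbb E\,\mathcal E(\hat h,Y)\ge G-\frac{2nr}m-\frac{m_Lb}m\ge G-2\sqrt{2u}-\frac{2r+m_L}m\ge G-6\sqrt u .$$

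The last step uses $(2r+m_L)/m\le3u\le3\sqrt u$. Some $Y$ in the support attains at least this average. ∎
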